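\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\xc}{\operatorname{xc}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\rkp}{\operatorname{rk}_+}
\newcommand{\sla}{\operatorname{sl}}
\newcommand{\QAP}{\mathrm{QAP}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}

\title{On the Size of Relaxations that Satisfy the Known Facets of the QAP-polytope}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Relaxations that Satisfy the Known Facets of the QAP-polytope}
\institute{}
\maketitle

\begin{abstract}
The QAP-polytope is the standard polyhedral model of the Quadratic Assignment Problem, with one vertex for each permutation of $n$ elements. Aurora and Tiwary studied four exponentially large families of its facets. They proved that a relaxation satisfying any one of these families has extension complexity $2^{\Omega(n)}$.

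We show that the smallest extension complexity of such a relaxation is $(n!)^{2/3+o(1)}$ for the facets of Aurora and Mehta, for those of Aurora and Tiwary, and for the four families together. The upper bound comes from an explicit formulation. The lower bound holds in a stronger form: a relaxation of extension complexity $r$ satisfies at most $r\cdot(n!)^{1/3+o(1)}$ of these inequalities. Its proof is a rank argument. The rectangle covering and hyperplane separation bounds of the underlying matrix are only $2^{O(n)}$.
\end{abstract}

\section{Introduction}\label{sec:intro}

In the Quadratic Assignment Problem (QAP) one places $n$ facilities at $n$ locations and pays for every pair of placements made \cite{KB,Lawler}. The problem is NP-hard, even to approximate \cite{SG}. It becomes a linear problem if the permutation $\sigma\in S_n$ is represented by the matrix $P^{[2]}_\sigma=yy^T$, where $y\in\{0,1\}^{n^2}$ lists the entries of its permutation matrix. The convex hull of these $n!$ matrices is the QAP-polytope $\QAP_n$.

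Large families of facets of $\QAP_n$ were found by J\"unger and Kaibel \cite{JK}, by Kaibel \cite{Kaibel}, by Aurora and Mehta \cite{AM}, and by Aurora and Tiwary \cite{AT}. They are too large to be written into a linear program, but a program with additional variables might imply a whole family with few constraints. Aurora and Tiwary \cite[Section 5]{AT} proved that $2^{\Omega(n)}$ constraints are needed for each family. We know of no later improvement. Note that a lower bound for $\QAP_n$ itself does not answer this question, because a relaxation may be much simpler than the polytope it contains.

The first two families have $2^{O(n)}$ members, so for them the bound of \cite{AT} has the right form. The other two have at least $n!$ members each, and for them the answer was only known to lie between $2^{\Omega(n)}$ and the number $n!$ of vertices. We show that neither end is correct. Throughout, logarithms are to base two, $n$ is sufficiently large, and
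\[\varphi(n)=\sqrt{\log n\,\log\log n}=o(\log n).\]
Our results are the following.
\begin{itemize}
\item Every relaxation of $\QAP_n$ that satisfies the facets of \cite{AM}, or those of \cite{AT}, has extension complexity at least $(n!)^{2/3}\,2^{-O(n\varphi(n))}$. A corresponding bound holds for every subfamily, in terms of its cardinality (Theorem~\ref{thm:lower}).
\item There is a relaxation of extension complexity $O(7^n(n!)^{2/3})$ that satisfies all four families (Theorem~\ref{thm:upper}). Thus the exponent $2/3$ is exact, although a factor $2^{O(n\varphi(n))}$ remains between the two bounds.
\item For the matrix behind these results, the rectangle covering bound and the hyperplane separation bound are both $2^{O(n)}$ (Theorem~\ref{thm:barrier}).
\end{itemize}

\subsection{Extension Complexity}

The extension complexity $\xc(P)$ of a polytope $P$ is the least number of facets of a polytope that projects onto $P$. A \emph{relaxation} of $\QAP_n$ is a polytope that contains $\QAP_n$, in the space of symmetric $n^2\times n^2$ matrices. For a family $\cH$ of inequalities valid for $\QAP_n$ we put
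\[\rho_n(\cH)=\min\{\xc(R) : R\text{ is a relaxation for which every }h\in\cH\text{ is valid}\}.\]

Write each $h\in\cH$ as $\sla_h(Y)\geqslant0$, with $\sla_h$ affine. The \emph{slack matrix} of $\cH$ has entries $S_\cH(h,\sigma)=\sla_h(P^{[2]}_\sigma)$. The nonnegative rank $\rkp(M)$ is the least number of nonnegative rank-one matrices with sum $M$. It is subadditive, and it is submultiplicative under the entrywise product $\circ$. Ordinary rank over the reals is denoted by $\rk$. We use the following version of the factorization theorem, and recall its short proof.

\begin{theorem}[\cite{Yannakakis,BFPS}]\label{thm:fact}
For finite $\cH$ we have $\rkp(S_\cH)-1\leqslant\rho_n(\cH)\leqslant\rkp(S_\cH)+2n^4$.
\end{theorem}
\begin{proof}
Let $Q$ have $r$ facets and project onto a relaxation that satisfies $\cH$. By Farkas' lemma, each $\sla_h$ is on $Q$ a nonnegative combination of the constant $1$ and the slacks of the $r$ facets. Evaluating at one preimage of each $P^{[2]}_\sigma$ gives $\rkp(S_\cH)\leqslant r+1$.

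Conversely, let $S_\cH=\sum_{t=1}^r u_tv_t^T$ with nonzero $u_t,v_t\geqslant0$. The constraints $0\leqslant Y\leqslant1$, $z\geqslant0$ and $\sla_h(Y)=\sum_t u_t(h)z_t$ for $h\in\cH$ define a polytope with at most $r+2n^4$ facets. Its projection to the variables $Y$ satisfies $\cH$. The projection contains $P^{[2]}_\sigma$, as the choice $z_t=v_t(\sigma)$ shows.
\qed
\end{proof}

\subsubsection{Earlier methods.}
The bound of \cite{AT} is a reduction from the unique disjointness matrix of Fiorini et al.~\cite{FMPTW}. Kaibel and Weltge \cite{KW} bound the nonnegative rank of that matrix by counting the disjoint pairs in a rectangle that has no intersection of size one. See \cite{GS} for related extremal questions. Sergeev \cite{Sergeev} recently showed that their bound on the rectangle covering number is tight up to a polynomial factor. The hyperplane separation bound, which Rothvoss \cite{Rothvoss} applied to the matching polytope, uses the values of the entries as well as their support. Neither method can give our result. Both are also weak for the spanning tree polytope, where a bound beyond them has recently been announced \cite{PP}.

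In place of the \emph{number} of disjoint pairs in a rectangle, we bound the \emph{rank} of the disjointness matrix on it. The idea of comparing the rank of a matrix with its rank on rectangles is due to Razborov \cite{Razborov}. To analyse a rectangle we use the spread lemma of Alweiss, Lovett, Wu and Zhang \cite{ALWZ} and the spread approximation procedure of Kupavskii and Zakharov \cite{KZ}.

\section{Relaxations of $\QAP_n$}\label{sec:relax}

The elements of $E=[n]\times[n]$ are called \emph{cells}. They index the rows and columns of the variable matrix $Y$. A \emph{matching} is a set of cells no two of which share a first or a second coordinate. We identify $\sigma\in S_n$ with the matching $\{(i,\sigma(i)):i\in[n]\}$. We write $\one(\cdot)$ for the indicator of a statement, so that $P^{[2]}_\sigma(e,e')=\one(e\in\sigma)\one(e'\in\sigma)$. The families are numbered as in \cite{AT}.

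\medskip\noindent\textbf{QAP1:} For integers $\beta$ and $c_e$, $e\in E$,
\[\sum_{e,e'\in E}c_ec_{e'}Y_{e,e'}-(2\beta-1)\sum_{e\in E}c_eY_{e,e}+\beta(\beta-1)\geqslant0.\]
These inequalities \cite{AM} are valid but need not define facets. Up to scaling and equations that hold on $\QAP_n$, they include the four families of facets below.

\medskip\noindent\textbf{QAP2} \cite{AM}\textbf{:} For a matching $a\cup\{e_0\}$ with $e_0\notin a$ and $|a|\geqslant3$,
\[\sum_{e\in a}Y_{e,e_0}-Y_{e_0,e_0}-\sum_{\{e,e'\}\in\binom a2}Y_{e,e'}\leqslant0.\]

\noindent\textbf{QAP3} \cite{JK} \textbf{and QAP4} \cite{Kaibel}\textbf{:} In QAP3 the vector $c$ is the indicator of a box $P\times Q$. In QAP4 it is the difference of the indicators of disjoint boxes $P_1\times Q$ and $P_2\times Q$. The side conditions, listed in \cite[Section 2]{AT}, imply $|\beta|\leqslant2n$. All we need is that each of these two families has at most $(4n+1)6^n$ members.

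\medskip\noindent\textbf{QAP5} \cite{AT}\textbf{:} For a matching $a$ with $|a|\geqslant7$,
\[\sum_{e\in a}Y_{e,e}-\sum_{\{e,e'\}\in\binom a2}Y_{e,e'}\leqslant1.\]

Put $f(q)=(q-1)(q-2)/2$. For $q=|a\cap\sigma|$, the slack of a QAP5 inequality at $P^{[2]}_\sigma$ is $1-q+\binom q2=f(q)$. The slack of a QAP2 inequality is
\begin{equation}\label{eq:slack2}
\one(e_0\in\sigma)(1-q)+\binom q2=\one(e_0\in\sigma)\,f(q)+\one(e_0\notin\sigma)\binom q2 .
\end{equation}
Both families therefore lead to the matrix
\[H_n(a,\sigma)=f(|a\cap\sigma|),\]
whose rows are indexed by all matchings and whose columns are indexed by $S_n$. Its entry is $1$ when $a\cap\sigma=\emptyset$ and $0$ when $|a\cap\sigma|\in\{1,2\}$.

\section{Families with no small intersections}\label{sec:rank}

Let $D(a,b)=\one(a\cap b=\emptyset)$. For any matrix $M$, let $M[\cA,\cB]$ be its submatrix with rows $\cA$ and columns $\cB$. Call a pair $(\cA,\cB)$ of families of matchings \emph{admissible} if $|a\cap b|\notin\{1,2\}$ for all $a\in\cA$ and $b\in\cB$. In this section we prove that $D[\cA,\cB]$ has rank at most $n^{n/3+o(n)}$ for every admissible pair. The plan is to assign a short list of cells to each cell, so that every cell of an intersection $a\cap b$ is accompanied by two cells from its list. The matrix $D$ can then be written in terms of sets that are almost determined by a third of their cells.

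For a family $\cG$ and a set $T$, let $\cG_T=\{g\in\cG:T\subseteq g\}$. A nonempty family $\cG$ is \emph{$\mu$-spread} if $|\cG_T|\leqslant\mu^{-|T|}|\cG|$ for every $T$. We need the spread lemma, in a sharpened form due to Tao.

\begin{theorem}[\cite{ALWZ}; see {\cite[Theorem 4]{KZ}}]\label{thm:spread}
Let $\cG$ be a $\mu$-spread family of sets of size at most $n$. Let $j$ be a positive integer and let $1/\mu<\delta\leqslant1/j$. A random set that contains each element independently with probability $j\delta$ contains a member of $\cG$ with probability at least $1-n\,(5/\log(\mu\delta))^j$.
\end{theorem}

We fix the parameters
\[\lambda=2^{12}\lceil\log4n\rceil,\qquad d=\left\lceil\sqrt{\log n/\log\log n}\,\right\rceil,\]
\[\kappa=\lambda\,(4n^2)^{1/d},\qquad\Delta=d\,\lceil\lambda^d\ln(4n^2)\rceil.\]
Then $2d\leqslant\lambda$, and both $\log\kappa$ and $\log(\Delta+1)$ are $O(\varphi(n))$.

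The first lemma makes both families spread at a small loss in rank.

\begin{lemma}\label{lem:makespread}
Let $(\cA_0,\cB_0)$ be admissible, with $\rk D[\cA_0,\cB_0]=t_0\geqslant1$. Then there is an admissible pair $(\cA,\cB)$ of $\kappa$-spread families such that $D[\cA,\cB]$ is a nonsingular square matrix of order at least $t_0\kappa^{-2n}$.
\end{lemma}
\begin{proof}
Consider the tuples $(\cA',\cB',X,X')$ in which $\cA'\subseteq\cA_0$ and $\cB'\subseteq\cB_0$ are nonempty, $D[\cA',\cB']$ is square and nonsingular, every member of $\cA'$ contains $X$, and every member of $\cB'$ contains $X'$. Choose a tuple that maximizes $|\cA'|\,\kappa^{|X|+|X'|}$. The maximum is at least $t_0$, and $|X|,|X'|\leqslant n$. Hence $|\cA'|\geqslant t_0\kappa^{-2n}$.

Let $T$ be disjoint from $X$, with $\cA'_T\neq\emptyset$. The rows of $D[\cA'_T,\cB']$ are linearly independent, so $D[\cA'_T,\cB'']$ is square and nonsingular for some $\cB''\subseteq\cB'$. Comparing with the tuple $(\cA'_T,\cB'',X\cup T,X')$ gives $|\cA'_T|\leqslant\kappa^{-|T|}|\cA'|$. Thus $\cA=\{a\setminus X:a\in\cA'\}$ is $\kappa$-spread. By symmetry, so is $\cB=\{b\setminus X':b\in\cB'\}$.

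No $b\in\cB'$ meets $X$, for otherwise its column in $D[\cA',\cB']$ would be zero. Likewise no $a\in\cA'$ meets $X'$. So $(a\setminus X)\cap(b\setminus X')=a\cap b$ for all $a\in\cA'$ and $b\in\cB'$. It follows that $(\cA,\cB)$ is admissible and that $D[\cA,\cB]=D[\cA',\cB']$.
\qed
\end{proof}

Call a set $K$ a \emph{kernel} of $\cA$ if $|K|\leqslant d$ and there is a $\lambda$-spread family $\cG$ of sets disjoint from $K$ such that $K\cup g\in\cA$ for all $g\in\cG$. Kernels inherit the restrictions on intersections. The argument is that of \cite[Lemma 9]{KZ}.

\begin{lemma}\label{lem:kernels}
Let $(\cA,\cB)$ be admissible. If $K$ is a kernel of $\cA$ and $K'$ is a kernel of $\cB$, then $|K\cap K'|\notin\{1,2\}$.
\end{lemma}
\begin{proof}
Let $\cG$ and $\cG'$ be the $\lambda$-spread families belonging to $K$ and $K'$. At most $d|\cG|/\lambda\leqslant|\cG|/2$ members of $\cG$ meet $K'$, so the members that avoid $K'$ form a $(\lambda/2)$-spread family. The same holds for the members of $\cG'$ that avoid $K$.

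Let $Z$ be a uniformly random subset of $E$. Apply Theorem~\ref{thm:spread} with $j=\lceil\log4n\rceil$, $\delta=1/(2j)$ and $\mu=\lambda/2$, so that $\mu\delta=2^{10}$. With probability at least $1-n2^{-j}\geqslant3/4$, the set $Z$ contains some $g\in\cG$ that avoids $K'$. With probability at least $3/4$, the set $E\setminus Z$ contains some $g'\in\cG'$ that avoids $K$. For some $Z$ both events occur, and then $(K\cup g)\cap(K'\cup g')=K\cap K'$. Since $K\cup g\in\cA$ and $K'\cup g'\in\cB$, the claim follows.
\qed
\end{proof}

Next we show that in a spread family a few kernels through each cell account for most members. We run the greedy procedure of \cite{KZ} separately at every cell.

\begin{lemma}\label{lem:lists}
Let $\cA$ be a $\kappa$-spread family of matchings. There are a subfamily $\cA^*$ with $|\cA^*|\geqslant\frac34|\cA|$, and sets $L(e)\subseteq E$ with $|L(e)|\leqslant\Delta$ for $e\in E$, that have the following property. Whenever $e\in a\in\cA^*$, some kernel $K$ of $\cA$ satisfies $e\in K\subseteq a\cap L(e)$.
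\end{lemma}
\begin{proof}
Fix a cell $e$ and start with $\cF=\cA_{\{e\}}$. While $|\cF|>|\cA|/(4n^2)$, choose an inclusion-maximal set $K\ni e$ with
\[|\cF_K|\geqslant\lambda^{1-|K|}|\cF|\]
and remove $\cF_K$ from $\cF$. Such a set exists because $\{e\}$ satisfies the inequality.

Each chosen $K$ is a kernel. Indeed, for nonempty $T$ disjoint from $K$, maximality gives $|\cF_{K\cup T}|<\lambda^{1-|K|-|T|}|\cF|\leqslant\lambda^{-|T|}|\cF_K|$. So $\{a\setminus K:a\in\cF_K\}$ is $\lambda$-spread. Moreover,
\[\kappa^{-|K|}|\cA|\geqslant|\cA_K|\geqslant|\cF_K|\geqslant\lambda^{-|K|}|\cA|/(4n^2).\]
Hence $(\kappa/\lambda)^{|K|}\leqslant4n^2$, that is, $|K|\leqslant d$.

Each step multiplies $|\cF|$ by at most $1-\lambda^{-d}$, so there are at most $\lceil\lambda^d\ln(4n^2)\rceil$ steps. Let $L(e)$ be the union of the chosen kernels. Then $|L(e)|\leqslant\Delta$.

When the procedure for $e$ stops, at most $|\cA|/(4n^2)$ members remain in $\cF$. Delete these members from $\cA$, for each of the $n^2$ cells, to obtain $\cA^*$. If $e\in a\in\cA^*$, then $a$ was removed at some step of the procedure for $e$, and the kernel of that step is as required.
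\qed
\end{proof}

\begin{theorem}\label{thm:rank}
Every admissible pair $(\cA_0,\cB_0)$ satisfies
\[\rk D[\cA_0,\cB_0]\leqslant n^{n/3}\,2^{O(n\varphi(n))}.\]
\end{theorem}
\begin{proof}
Let the rank be $t_0\geqslant1$. Take $(\cA,\cB)$ from Lemma~\ref{lem:makespread} and put $t=|\cA|=|\cB|\geqslant t_0\kappa^{-2n}$. Apply Lemma~\ref{lem:lists} to both families, obtaining $\cA^*$ and $\cB^*$, and let $L(e)$ denote the lists of $\cA$. At most $t/4$ rows and $t/4$ columns have been deleted, so
\begin{equation}\label{eq:half}
\rk D[\cA^*,\cB^*]\geqslant t/2.
\end{equation}

Let $\Gamma$ be the directed graph on $E$ with an arc from $e$ to each cell of $L(e)\setminus\{e\}$. Let $a\in\cA^*$, $b\in\cB^*$ and $e\in a\cap b$. There are a kernel $K$ of $\cA$ with $e\in K\subseteq a\cap L(e)$ and a kernel $K'$ of $\cB$ with $e\in K'\subseteq b$. The set $K\cap K'$ contains $e$, so it has at least three cells by Lemma~\ref{lem:kernels}. It lies in $a\cap b\cap L(e)$. Therefore every vertex of the subgraph of $\Gamma$ induced by $a\cap b$ has out-degree at least two in that subgraph.

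Call $C\subseteq E$ a \emph{cluster} if $|C|\geqslant3$ and $C$ induces a strongly connected subgraph of $\Gamma$. If $a\cap b$ is nonempty, then the subgraph it induces has a strong component with no outgoing arcs. By the degree bound this component is a cluster. So $a\cap b$ is nonempty exactly when it contains a cluster, and on $\cA^*\times\cB^*$ we have
\[D(a,b)=\prod_{C\text{ a cluster}}\bigl(1-\one(C\subseteq a)\one(C\subseteq b)\bigr)=\sum_U\gamma_U\,\one(U\subseteq a)\one(U\subseteq b).\]
Here $U$ runs over the unions of clusters, including $\emptyset$, and the integers $\gamma_U$ do not depend on $a$ or $b$. Each term has rank at most one, and it vanishes unless $U$ is a matching. Thus $\rk D[\cA^*,\cB^*]$ is at most the number of matchings that are unions of clusters.

Let $U$ be such a matching. Every strong component of the subgraph induced by $U$ contains a cluster, and so has at least three cells. Choose one cell from each component. This gives a matching $V$ with $|V|\leqslant n/3$ from which every cell of $U$ can be reached inside $U$. There are at most $2^nn^{n/3}$ possibilities for $V$: we choose its set of first coordinates and then a second coordinate for each.

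Fix an order on $E$ and run a breadth-first search of $U$ from $V$. When a cell $e$ is scanned, write down the positions in $L(e)$ of the newly discovered cells, followed by a separator. The resulting word has length at most $2|U|\leqslant2n$, and we pad it with separators to length $2n$. The set $V$ and this word determine the search, and hence $U$. So each $V$ arises from at most $(\Delta+1)^{2n}$ sets $U$. Together with (\ref{eq:half}) this gives
\[t_0\leqslant\kappa^{2n}t\leqslant2\,\kappa^{2n}\,2^n\,n^{n/3}(\Delta+1)^{2n}=n^{n/3}\,2^{O(n\varphi(n))},\]
as claimed.
\qed
\end{proof}

\section{Extension Complexity}\label{sec:xc}

We first bound the nonnegative rank of $H_n$ from below and from above. We then transfer both bounds to relaxations by Theorem~\ref{thm:fact}, and finally compare them with the bounds that rectangles give.

\subsection{Hard submatrices of $H_n$}

In contrast with Theorem~\ref{thm:rank}, every set of rows of $D$ has nearly full rank when all permutations are allowed as columns.

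\begin{lemma}\label{lem:fullrank}
Every family $\cF$ of matchings satisfies $\rk D[\cF,S_n]\geqslant|\cF|\,2^{-O(n\log\log n)}$.
\end{lemma}
\begin{proof}
Let $g=\lceil n/\log n\rceil$. Partition $[n]$ into $p\leqslant\lceil\log n\rceil$ blocks $I_1,\dots,I_p$ of size at most $g$, with $|I_1|=|I_2|=g$. Extend each $a\in\cF$ to a permutation $\hat a$. The \emph{type} of $a$ consists of the set of first coordinates of $a$, the sets $J_s=\hat a(I_s)$ for $s\in[p]$, and the restriction of $\hat a$ to $I_1\cup I_2$. There are at most $2^np^nn^{2g}=2^{O(n\log\log n)}$ types. It suffices to show that the members of one type index linearly independent rows.

Let $\cF'$ consist of the members of one type. All of them lie in $\Omega=\bigcup_s I_s\times J_s$. For $a\in\cF'$, let $a^\circ$ be the set of cells of $a$ whose first coordinate is outside $I_1\cup I_2$. By the definition of a type, $a^\circ\subseteq a'$ holds for $a'\in\cF'$ only if $a'=a$.

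We claim that for every $T\subseteq a^\circ$ there is a permutation $\sigma_T$ with $\sigma_T\cap\Omega=T$. List the first coordinates not used by $T$ as $i_0,\dots,i_{w-1}$, taking those in $I_1$ first, then those in $I_2$, and so on. List the unused second coordinates as $j_0,\dots,j_{w-1}$ in the same way, using $J_1,\dots,J_p$. As $T\subseteq\Omega$, the blocks $I_s$ and $J_s$ occupy the same interval of positions. Each such interval has at most $g$ positions, and $w\geqslant2g$. Complete $T$ by the cells $(i_x,j_{(x+g)\bmod w})$ for $0\leqslant x<w$. The two positions of such a cell differ by $g$ or by $w-g\geqslant g$, so the cell is outside $\Omega$. This proves the claim.

For $a,a'\in\cF'$ we now have $D(a',\sigma_T)=\one(a'\cap T=\emptyset)$, and therefore
\[\sum_{T\subseteq a^\circ}(-1)^{|T|}D(a',\sigma_T)=\sum_{T\subseteq a^\circ\setminus a'}(-1)^{|T|}=\one(a^\circ\subseteq a')=\one(a'=a).\]
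So the columns of $D[\cF',S_n]$ span every unit vector.
\qed
\end{proof}

\begin{lemma}\label{lem:hard}
Every family $\cF$ of matchings satisfies
\[\rkp H_n[\cF,S_n]\geqslant|\cF|\,n^{-n/3}\,2^{-O(n\varphi(n))}.\]
\end{lemma}
\begin{proof}
Let $H_n[\cF,S_n]=\sum_{t=1}^ru_tv_t^T$ with $u_t,v_t\geqslant0$, and let $\cA_t,\cB_t$ be the supports of $u_t,v_t$. Since $f(1)=f(2)=0$, each pair $(\cA_t,\cB_t)$ is admissible. Since $f(0)=1$, on $\cF\times S_n$ we have
\[D=D\circ H_n=\sum_{t=1}^rD\circ(u_tv_t^T).\]
The $t$-th summand arises from $D[\cA_t,\cB_t]$ by scaling rows and columns and adding zero rows and columns. By Theorem~\ref{thm:rank} its rank is at most $n^{n/3}2^{O(n\varphi(n))}$. Rank is subadditive, so the claim follows from Lemma~\ref{lem:fullrank} and $\log\log n=O(\varphi(n))$.
\qed
\end{proof}

\subsection{A factorization of $H_n$}

The factor $n^{n/3}$ lost above comes from clusters of three cells. We now show that this loss is real, beginning with three coordinates. Let $\Sigma=\mathbb{F}_2^\ell$ and $m=|\Sigma|$. For $x,y\in\Sigma^3$, let $N(x,y)$ be $1$ if $x$ and $y$ agree in all three coordinates or in none, and $0$ otherwise. The matrix $N$ has $m^3$ rows, but its nonnegative rank is only quadratic in $m$.

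The character computation below is the one familiar from linearity testing \cite{BCHKS}. Some of the rectangles are cosets of a code of distance three. Codes of distance three also appear in the upper bounds of \cite{Sergeev}.

\begin{lemma}\label{lem:gadget}
$\rkp(N)\leqslant9m^2$.
\end{lemma}
\begin{proof}
Put $w_i=x_i+y_i$ and $z_i=\one(w_i=0)$. Then
\[N(x,y)=1-z_1-z_2-z_3+z_1z_2+z_1z_3+z_2z_3.\]
Choose $(s_1,s_2,s_3)\in\Sigma^3$ uniformly among the $m^2$ triples with sum zero, and put $\chi_i=(-1)^{\langle s_i,w_i\rangle}$. Any two of the $s_i$ are independent and uniform. Hence $\mathbb{E}[\chi_i]=z_i$, and $\mathbb{E}[\chi_i\chi_j]=z_iz_j$ for $i\neq j$. Substituting $s_3=s_1+s_2$ gives $\mathbb{E}[\chi_1\chi_2\chi_3]=\one(w_1=w_2=w_3)$. Expanding the product below, we obtain
\[N(x,y)=\one(w_1=w_2=w_3)+\mathbb{E}\bigl[(1-\chi_1)(1-\chi_2)(1-\chi_3)\bigr].\]

The first term is the indicator of $(x_1+x_2,\,x_1+x_3)=(y_1+y_2,\,y_1+y_3)$. It is a sum of $m^2$ nonnegative rank-one matrices, one for each common value. For a fixed triple $(s_1,s_2,s_3)$, the product in the second term is $8$ if $\langle s_i,x_i\rangle\neq\langle s_i,y_i\rangle$ for $i=1,2,3$, and $0$ otherwise. It depends on $x$ only through three bits, so its nonnegative rank is at most $8$. The total is $m^2+8m^2$.
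\qed
\end{proof}

To factor $H_n$ we split the coordinates into triples and look for the first triple with one or two agreements. Once such a triple is found, $f$ becomes a nonnegative combination of products of at most two further agreements.

\begin{lemma}\label{lem:factor}
$\rkp(H_n)\leqslant n^{O(1)}(6n)^{2n/3}$.
\end{lemma}
\begin{proof}
Choose $\ell$ with $n<m\leqslant2n$, identify $[n]$ with a set of nonzero elements of $\Sigma$, and let $k=\lceil n/3\rceil$. Encode a matching $a$ by the word $x\in\Sigma^{3k}$ with $x_i=j$ if $(i,j)\in a$, and $x_i=0$ if there is no such $j$. Encode $\sigma$ by the word $y\in\Sigma^{3k}$ with $y_i=\sigma(i)$ for $i\leqslant n$ and with a fixed nonzero letter in the other positions. With $z_i=\one(x_i=y_i)$ we have $q=|a\cap\sigma|=\sum_iz_i$.

Split the positions into $k$ triples. Let $q_j$ be the number of agreements in the $j$-th triple, and let $N_j=\one(q_j\in\{0,3\})$. We regard all these quantities as matrices indexed by $(a,\sigma)$, and multiply them entrywise. Define
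\begin{align*}
G_0&=1+9\sum_{j<j'}\one(q_j=3)\one(q_{j'}=3),\\
G_j&=\one(q_j\in\{1,2\})\binom{q-q_j}{2}+\one(q_j=2)\,(q-q_j)\qquad(1\leqslant j\leqslant k).
\end{align*}
We claim that
\begin{equation}\label{eq:decomp}
f(q)=G_0\prod_{i=1}^kN_i+\sum_{j=1}^kG_j\prod_{i<j}N_i.
\end{equation}
Suppose first that every $N_i$ equals $1$, and let $p$ be the number of triples with three agreements. Then $G_j=0$ for $j\geqslant1$, and $f(q)=f(3p)=1+9\binom p2=G_0$. Otherwise let $j$ be the first index with $N_j=0$, and put $q'=q-q_j$. The right side of (\ref{eq:decomp}) is then $G_j$. If $q_j=1$, then $f(q)=\binom{q'}2=G_j$. If $q_j=2$, then $f(q)=\binom{q'}2+q'=G_j$. This proves (\ref{eq:decomp}).

Now $q-q_j$ is the sum of the $z_i$ outside the $j$-th triple, and $\binom{q-q_j}2$ is the sum of their pairwise products. So each of $G_0,\dots,G_k$ is a sum of $O(n^2)$ nonnegative matrices, each depending on $x$ through at most six letters. Such a matrix has at most $m^6$ distinct rows. Hence $\rkp(G_j)=n^{O(1)}$ for all $j$. By Lemma~\ref{lem:gadget}, $\rkp(N_i)\leqslant9m^2\leqslant(6n)^2$. Thus (\ref{eq:decomp}) gives $\rkp(H_n)\leqslant n^{O(1)}(6n)^{2k}$, and $k\leqslant n/3+1$.
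\qed
\end{proof}

\subsection{Relaxations of $\QAP_n$}

We now return to the families of Section~\ref{sec:relax}. We use the estimate $n!\leqslant n^n\leqslant\mathrm{e}^nn!$.

\begin{theorem}\label{thm:lower}
Let $R$ be any relaxation of $\QAP_n$. The number of inequalities of QAP2 and QAP5 that are valid for $R$ is at most
\[\xc(R)\cdot(n!)^{1/3}\,2^{O(n\varphi(n))}.\]
In particular, if all inequalities of QAP2, or all inequalities of QAP5, are valid for $R$, then $\xc(R)\geqslant(n!)^{2/3}\,2^{-O(n\varphi(n))}$.
\end{theorem}
\begin{proof}
Let $\cF$ be the family of matchings whose QAP5 inequality is valid for $R$. These inequalities have slack matrix $H_n[\cF,S_n]$, which has nonnegative rank at most $\xc(R)+1\leqslant2\xc(R)$ by Theorem~\ref{thm:fact}. Lemma~\ref{lem:hard} gives the required bound on $|\cF|$.

For QAP2, fix the cell $e_0$. Let $\cF$ be the family of matchings $a$ for which the inequality given by $a$ and $e_0$ is valid for $R$. Keep only the columns $\sigma$ with $e_0\in\sigma$. By (\ref{eq:slack2}) the slacks in these columns are $f(|a\cap\sigma|)$. Discarding the two coordinates of $e_0$ and relabelling the rest identifies this submatrix with $H_{n-1}[\cF,S_{n-1}]$. So $|\cF|$ is bounded as before, and summing over the $n^2$ choices of $e_0$ proves the first claim.

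The second claim follows because each of the two families has at least $n!$ members.
\qed
\end{proof}

\begin{theorem}\label{thm:upper}
There is a relaxation $R$ of $\QAP_n$ with $\xc(R)=O(7^n(n!)^{2/3})$ for which all inequalities of QAP2, QAP3, QAP4 and QAP5 are valid.
\end{theorem}
\begin{proof}
The slack matrix of QAP5 is a submatrix of $H_n$. For QAP2 we use (\ref{eq:slack2}), with rows indexed by the pairs $(a,e_0)$. The matrices $\one(e_0\in\sigma)$ and $\one(e_0\notin\sigma)$ each have at most $n^2$ distinct rows. The matrix $\binom q2=\sum_{|T|=2}\one(T\subseteq a)\one(T\subseteq\sigma)$ has nonnegative rank at most $n^4$. So the slack matrix of QAP2 has nonnegative rank at most $n^2\rkp(H_n)+n^6$. The slack matrices of QAP3 and QAP4 have $O(n6^n)$ rows.

By Lemma~\ref{lem:factor}, the slack matrix of all four families has nonnegative rank at most $n^{O(1)}(6\mathrm{e})^{2n/3}(n!)^{2/3}$. Since $(6\mathrm{e})^{2/3}<7$, Theorem~\ref{thm:fact} completes the proof.
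\qed
\end{proof}

Together with \cite{AT}, these theorems give the order of $\log\rho_n$ for all five families.

\begin{corollary}
If $\cH$ is QAP2, QAP5, or the union of QAP2, QAP3, QAP4 and QAP5, then
\[\rho_n(\cH)=(n!)^{2/3+o(1)}.\]
For QAP1 we have $\rho_n=2^{\Theta(n\log n)}$. For each of QAP3 and QAP4 we have $\rho_n=2^{\Theta(n)}$.
\end{corollary}
\begin{proof}
The first statement combines Theorems~\ref{thm:lower} and~\ref{thm:upper}. The QAP1 inequalities in which $\beta=2$ and $c$ is the indicator of a matching have slack matrix $2H_n$. So Lemma~\ref{lem:hard} and Theorem~\ref{thm:fact} give the lower bound for QAP1, and $\xc(\QAP_n)\leqslant n!$ gives the upper bound. For QAP3 and QAP4 the lower bound is that of \cite{AT}, and the upper bound follows from the number of inequalities.
\qed
\end{proof}

\subsection{Bounds from rectangles}

A \emph{rectangle} is a matrix $uv^T$ with $0/1$ vectors $u,v$. The rectangle covering bound of a nonnegative matrix $M$ is the least number of rectangles whose supports have the support of $M$ as their union. The hyperplane separation bound is the supremum of
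\[\frac{\langle W,M\rangle}{\|M\|_\infty\,\max_B\langle W,B\rangle}\]
over the real matrices $W$ with $\langle W,M\rangle>0$, where $B$ ranges over the rectangles and $\|M\|_\infty$ is the largest entry of $M$. Both are lower bounds on $\rkp(M)$. For $H_n$ they fall far short of Lemma~\ref{lem:hard}. The reason is that a random set separates two disjoint sets of size $n$ with probability $4^{-n}$, whatever the size of the ground set. This fact is familiar from protocols for sparse set disjointness \cite{HW}.

\begin{theorem}\label{thm:barrier}
For every nonzero submatrix of $H_n$, the rectangle covering bound and the hyperplane separation bound are at most $n^{O(1)}4^n$.
\end{theorem}
\begin{proof}
Choose $t\in[0,1]$ with density $3t^2$, and let $Z\subseteq E$ omit each cell independently with probability $t$. Let $q=|a\cap\sigma|$. For a three-element set $T\subseteq a\cap\sigma$, the set $(a\cap Z)\setminus T$ is disjoint from $\sigma$ with probability $\int_0^13t^2\,t^{q-3}\,dt=3/q$. Since $\binom q3\cdot3/q=f(q)$ for $q\geqslant3$, we get
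\[H_n(a,\sigma)=D(a,\sigma)+\sum_{|T|=3}\one(T\subseteq a)\one(T\subseteq\sigma)\,\mathbb{E}\bigl[D((a\cap Z)\setminus T,\sigma)\bigr].\]
For matchings $a',\sigma$ and a uniformly random $X\subseteq E$,
\[D(a',\sigma)=\mathbb{E}\bigl[2^{|a'|}\one(a'\subseteq X)\cdot2^{|\sigma|}\one(\sigma\cap X=\emptyset)\bigr].\]
So $H_n$ is a sum of at most $n^6$ averages of matrices $uv^T$ with $0\leqslant u,v\leqslant2^n$. Each such $uv^T$ is $4^n$ times a convex combination of rectangles. Hence $H_n$, and with it every submatrix $M$, is a nonnegative combination of rectangles of total weight $\omega\leqslant n^64^n$.

The nonzero entries of $M$ are at least $1$. Therefore the hyperplane separation bound is at most $\omega$. A rectangle drawn with probability proportional to its weight lies in the support of $M$, and it covers any given nonzero entry with probability at least $1/\omega$. There are $2^{O(n\log n)}$ entries, so $O(\omega\,n\log n)$ independent draws cover the support with positive probability.
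\qed
\end{proof}

\end{document}
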